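# Extremality of the Angular Projection and the Exact Filtering Trade-off for Random Subspaces of Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random angular projection describes a subspace by the squared lengths of the projections of random vectors onto it. We ask whether any test on subspaces withstands perturbation better than a threshold on just one of these lengths. On the exponential scale, none does. Among sets of Gaussian $n\times d$ matrices that are invariant under a change of orthonormal basis and have measure $e^{-\Theta(d)}$, such thresholds maximize noise stability up to a factor $e^{o(d)}$, uniformly in $n$. The proof rests on a sharp Faber–Krahn type inequality for invariant functions. As a consequence, we determine the whole time–space trade-off of data-independent filter schemes for searching $N$ random subspaces of dimension $d\sim\lambda\ln N$ in $\mathbb R^n$, for every $0<\lambda<\infty$ and $n/d\to\infty$. A tree of angular projections attains it. At $\lambda=1$ and angular distance $1/3$, the space needed for subpolynomial query cost drops from $N^4$, with optimal spherical filters, to about $N^{2.47}$.

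**Keywords:** Nearest Subspace Search, Locality Sensitive Filter, Noise Stability, Faber–Krahn Inequality

## 1 Introduction

A set of face images or video frames is often summarized by a linear subspace, and retrieval then means finding a stored subspace close to a query subspace. The usual solution reduces the task to vector search. Basri et al. [6] replace a subspace by its projection matrix, and Ji et al. [12] hash that matrix with random hyperplanes. Wang, Liu, Xia, Ramamohanarao and Tao [16] accelerate this with random angular projection (RAP). They evaluate the function $\alpha_{\mathbf v}(\mathrm S)=\|\mathbf P_{\mathrm S}^\top\mathbf v\|^2$ at many random vectors and hash the shifted values. Related rank-one features are studied in [9].

The strongest guarantee of this kind that we know comes from applying spherical filters [2, 7] to the projection matrices. For vectors, these filters are optimal among filter schemes [2]. Projection matrices form a very thin subset of the sphere, however, so that lower bound does not apply to subspaces.

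In RAP the $\alpha$ function is only a cheap substitute for the projection matrix. In this paper we ask whether it is extremal in its own right: *is any set of subspaces more stable under perturbation than a superlevel set of a single $\alpha_{\mathbf v}$?* Such sets were already used as hash cells in [17]. Their competitors may depend on arbitrarily many directions in an arbitrary way.

We prove that no competitor is better on the exponential scale, when the subspaces have equal dimension $d$ and the sets have measure $e^{-\Theta(d)}$ (Theorems 1 and 2). We then obtain matching upper and lower bounds for the entire time–space trade-off of filter schemes on random subspaces of logarithmic dimension (Theorem 3).

Theorem 1 is an asymptotic analogue, under a symmetry constraint, of Borell's theorem on half-spaces [8]. The related isoperimetric problem for even sets, which is the case $d=1$, is studied in [4, 11]. Barthe and Cordero-Erausquin [5] use the symmetries of a gradient to improve variance bounds. Our main step is to compose the gradient with spherical harmonics of degree proportional to $d$, which gives the sharp constant.

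The other tools have earlier sources. We use the semigroup method of Bakry and Émery [3], and we differentiate $L^q$ norms as in Gross [10] and its nonlinear version [14]. Deriving hashing lower bounds from noise stability goes back to [13]. Our model and the pruned tree follow [1, 2].

## 2 Extremality of the Angular Projection

### 2.1 Angular Distance and Invariant Sets

All subspaces have dimension $d$ in $\mathbb R^n$, and $\mathbf P_{\mathrm S}\in\mathbb R^{n\times d}$ is an orthonormal basis of $\mathrm S$. We define $\alpha_{\mathbf v}(\mathrm S)=\|\mathbf P_{\mathrm S}^\top\mathbf v\|^2$ for every $\mathbf v\in\mathbb R^n$. The *similarity*

$$\operatorname{sim}(\mathrm Q,\mathrm S)=\|\mathbf P_{\mathrm Q}^\top\mathbf P_{\mathrm S}\|_F^2/d$$

is the mean squared cosine of the principal angles. The angular distance of [12, 16] is $\frac1\pi\arccos\operatorname{sim}$.

**Definition 1 Invariant Set.** *A set or function on $\mathbb R^{n\times d}$ is invariant if it is unchanged by $X\mapsto XO$ for every $O\in O(d)$.*

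Let $\gamma$ be the standard Gaussian measure. Two standard Gaussian matrices $X,Y$ form an *$s$-pair* if $Y=\sqrt s\,X+\sqrt{1-s}\,Z$, with $Z$ an independent standard Gaussian matrix.

Their column spans are uniformly distributed, and the similarity of the spans tends to $s$ when $n/d\to\infty$. Every measurable set of subspaces pulls back to an invariant set of the same measure.

### 2.2 The Sharp Inequality

For $\sigma>0$, put $I(\sigma)=\frac12(\sigma-1-\ln\sigma)$. For $\sigma_1,\sigma_2\ge1$ and $s\in[0,1]$, put

$$J_s(\sigma_1,\sigma_2)=\max_{a,b}\Big[a\sigma_1+b\sigma_2+\tfrac12\ln\Delta_s(a,b)\Big],\qquad \Delta_s=(1-2a)(1-2b)-4abs. \tag{1}$$

The maximum is over $a,b\in[0,\frac12)$ with $\Delta_s>0$. For standard normals $x,y$ with correlation $\sqrt s$, we have $\mathbf E\,e^{ax^2+by^2}=\Delta_s^{-1/2}$.

**Theorem 1** *Fix $s\in(0,1)$ and $\sigma_1,\sigma_2\ge1$. Let $A,B\subset\mathbb R^{n\times d}$ be measurable invariant sets with $\gamma(A)\le e^{-dI(\sigma_1)}$ and $\gamma(B)\le e^{-dI(\sigma_2)}$. Then an $s$-pair satisfies*

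$$\Pr[X\in A,\ Y\in B]\le e^{-dJ_s(\sigma_1,\sigma_2)+o(d)}$$

*as $d\to\infty$, uniformly in $n$, $A$ and $B$.*

**Example 1** *For a unit vector $\mathbf v$, take $A=\{\|X^\top\mathbf v\|^2\ge\sigma_1d\}$ and $B=\{\|Y^\top\mathbf v\|^2\ge\sigma_2d\}$. Chernoff's bound gives the hypotheses, and Cramér's theorem gives equality in the exponent. When $n/d\to\infty$, the quantity $\|X^\top\mathbf v\|^2$ equals $(1+o(1))\,n\,\alpha_{\mathbf v}(\operatorname{span}X)$ outside an event of probability $e^{-\omega(d)}$. Thus the extremal sets are thresholds on one $\alpha$ value.*

Theorem 1 follows from an infinitesimal statement. Call a function *regular* if it is smooth, lies between two positive constants, and has bounded derivatives of every order. None of these bounds enters our estimates. Define $\Lambda$ on $[0,\infty)$ by

$$\Lambda(I(\sigma))=(\sigma-1)^2/\sigma,\qquad\sigma\ge1.$$

**Theorem 2** *Let $d\to\infty$ with $n$ arbitrary, and let $\nu=f\gamma$ be probability measures on $\mathbb R^{n\times d}$ with $f$ regular and invariant. Fix $z\ge0$, and suppose that $\nu\{\ln f<(z-\varepsilon)d\}\to0$ for every $\varepsilon>0$. Then*

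$$\liminf\ \tfrac1d\,\mathbf E_\nu|\nabla\ln f|^2\ge\Lambda(z).$$

Without invariance, the best bound is $2z$, from the logarithmic Sobolev inequality. In comparison, $\Lambda(z)>2z$ for all $z>0$, and $\Lambda(z)\sim4z$ near zero. All proofs appear in the supplementary material below.

## 3 Optimal Subspace Filtering

**Definition 2 Filter Scheme.** *A filter scheme is a random countable family of pairs $(A_i,B_i)$ of measurable sets of subspaces, chosen independently of the data. An item $\mathrm S$ is stored in list $i$ if $\mathrm S\in B_i$, and a query $\mathrm Q$ scans list $i$ if $\mathrm Q\in A_i$. Every pair with $\operatorname{sim}(\mathrm Q,\mathrm S)\ge s$ must meet in some list with probability at least $1/2$.*

For independent uniform $\mathrm Q$ and $\mathrm S$, let $t_q$, $t_u$ and $t_c$ be the expected numbers of indices with $\mathrm Q\in A_i$, with $\mathrm S\in B_i$, and with both. A pair $(r_q,r_u)$ is *achievable* if there are schemes with

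$$t_q+Nt_c\le N^{r_q+o(1)},\qquad t_u\le N^{r_u+o(1)}.$$

These quantities are the query cost and the space per item on a random database. The model includes hash tables built from any data-independent hash family, however expensive it is to evaluate.

**Definition 3 Angular Projection Tree.** *Fix $\sigma_1,\sigma_2\ge1$ and a depth $K$, and write $\sigma_r(t)=1+t(\sigma_r-1)$. Each root of a forest carries the vector $0$. Each child adds an independent $\mathcal N(0,\mathrm{Id}_n/K)$ vector to that of its parent. A query enters every root. From a node it has entered, it enters each child, at depth $i=tK$ and with vector $\mathbf v$, for which*

$$\alpha_{\mathbf v}(\mathrm Q)\ge t\,d\,\sigma_1(t)-d^{3/4}. \tag{2}$$

*Items follow the same rule with $\sigma_2$. The leaves are the lists.*

The branching numbers are specified in Section C.3.

**Theorem 3** *Fix $s\in(0,1)$ and $\lambda\in(0,\infty)$. Let $N\to\infty$ with $d/\ln N\to\lambda$ and $n/d\to\infty$. Let $\sigma>1$ solve $\lambda I(\sigma)=1$, and for $\tau\ge1$ put*

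$$\rho_q(\tau)=\lambda\big(J_s(\tau,\sigma)-I(\tau)\big),\qquad\rho_u(\tau)=\lambda J_s(\tau,\sigma)-1.$$

1. *A pair $(r_q,r_u)$ is achievable if and only if $r_q\ge\rho_q(\tau)$ and $r_u\ge\rho_u(\tau)$ for some $\tau\ge1$.*
2. *For each $\tau$, the tree with $(\sigma_1,\sigma_2)=(\tau,\sigma)$ gives a real-arithmetic data structure with expected space and construction time $nN^{1+\rho_u(\tau)+o(1)}$. Suppose that some item has similarity at least $s$ to a fixed query, and that all items of smaller similarity satisfy $\|\mathbf P_{\mathrm Q}^\top\mathbf P_{\mathrm S}\|_{\rm op}=o(1)$ uniformly. Then an item of similarity at least $s$ is found with probability $1-o(1)$, in expected time $nN^{\rho_q(\tau)+o(1)}$.*

Uniform random items independent of the query satisfy the operator norm condition with high probability.

**Example 2** *The maximum in (1) has $a=0$ at $\tau=1+s(\sigma-1)$, and $b=0$ at $\tau=1+(\sigma-1)/s$. These values give the two ends of the trade-off:*

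$$\rho_u=0,\quad\rho_q=1-\frac{I(1+s(\sigma-1))}{I(\sigma)};\qquad\qquad\rho_q=0,\quad\rho_u=\frac{I(1+(\sigma-1)/s)}{I(\sigma)}-1.$$

On the same instances, the structures of [2], including the data-dependent ones, give $\sqrt{\rho_q}+s\sqrt{\rho_u}=\sqrt{1-s^2}$. The ends of that curve are $\rho_q=1-s^2$ and $\rho_u=s^{-2}-1$. Both of ours are strictly smaller for every $\lambda$, because $I(1+\delta)/\delta^2$ is strictly decreasing. Table 1 also shows the balanced point $\tau=\sigma$.

**Table 1.** Exponents at $s=1/2$ (angular distance $1/3$), evaluated from the formulas.

| Method | $\rho_q$ when $\rho_u=0$ | $\rho_q=\rho_u$ | $\rho_u$ when $\rho_q=0$ |
|---|---|---|---|
| Hash tables of [12, 16] | – | 0.585 | – |
| Spherical filters [2] | 0.750 | 0.333 | 3.000 |
| Theorem 3, $\lambda=4$ | 0.679 | 0.266 | 1.806 |
| Theorem 3, $\lambda=1$ | 0.630 | 0.233 | 1.465 |
| Theorem 3, $\lambda=1/4$ | 0.576 | 0.204 | 1.224 |

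## 4 Conclusions

On the exponential scale, thresholds on one angular projection are the most stable invariant sets of measure $e^{-\Theta(d)}$. This determines the filtering trade-off for random subspaces of logarithmic dimension. Our lower bound concerns filter schemes rather than arbitrary data structures. We leave open the exact trade-offs for unequal dimensions and for far items that are not nearly orthogonal to the query.

# Supplementary Material

Let $L=\sum_{i,j}\partial_{ij}^2-X\cdot\nabla$ be the Ornstein–Uhlenbeck operator, and let $T_t=e^{tL}$. In Sections A and B, unmarked expectations and $L^q$ norms are Gaussian. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm.

## A Proof of Theorem 2

### A.1 Invariance Forces a Large Hessian

**Lemma 1** *Let $d,k\ge2$ and $c=k(k+d-2)/(d-1)$. Let $g,\psi$ be invariant, smooth and bounded, with bounded derivatives. Then*

$$k\,\mathbf E[\psi^2|\nabla g|^2]\le\frac c{c-1}\,\mathbf E[|\nabla\psi|^2|\nabla g|^2]+c\,\mathbf E[\psi^2|\nabla^2g|^2].$$

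*Proof.* Let $\mathcal Y$ list an orthonormal basis of the spherical harmonics of degree $k$ on $S^{d-1}$, scaled so that $|\mathcal Y|=1$ everywhere. Their Laplace eigenvalue is $k(k+d-2)$. By rotational symmetry, the derivative of $\mathcal Y$ along any unit tangent vector therefore has squared norm $c$. This derivative is orthogonal to $\mathcal Y$.

Let $u(X)\in\mathbb R^d$ be one row of $\nabla g(X)$, so that $u(XO)=u(X)O$. Put $\hat u=u/|u|$ and

$$F=\psi\,|u|\,\mathcal Y(\hat u),$$

with $F=0$ where $u=0$. The map $F$ is Lipschitz. Under $X\mapsto XO$, it transforms by the irreducible representation of $O(d)$ on harmonics of degree $k$.

That representation contains the frequency $k$ under rotations of the first two coordinates. Polynomials in $X$ of degree below $k$ contain only smaller frequencies, so they contain no copy of it. Hence $F$ is orthogonal to all these polynomials, and its Hermite expansion gives $\mathbf E|\nabla F|^2\ge k\,\mathbf E|F|^2$.

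Almost everywhere on $\{u=0\}$ we have $\nabla F=0$. Elsewhere,

$$|\nabla F|^2=\big|\nabla(\psi|u|)\big|^2+c\,\psi^2|u|^2|\nabla\hat u|^2\le\frac c{c-1}|\nabla\psi|^2|u|^2+c\,\psi^2|\nabla u|^2.$$

Here we used $(p+q)^2\le\frac c{c-1}p^2+cq^2$ and $|\nabla u|^2=|\nabla|u||^2+|u|^2|\nabla\hat u|^2$. Summing over the rows proves the lemma. ∎

For a regular invariant density $f$, write $\nu=f\gamma$, $g=\ln f$ and

$$x=g/d,\qquad w=|\nabla g|^2/d,\qquad h=|\nabla^2g|^2/d.$$

These functions satisfy

$$|\nabla x|^2=w/d,\qquad|\nabla w|^2\le4wh. \tag{3}$$

**Lemma 2** *Fix $\kappa>0$ and a smooth bounded function $\varphi(x,w)$ that has bounded derivatives and vanishes for large $w$. As $d\to\infty$, uniformly in $n$ and $f$,*

$$\mathbf E_\nu[\varphi^2h]\ge\mathbf E_\nu\Big[\varphi^2w\,\frac{\kappa-w/4}{\kappa(1+\kappa)}\Big]-o(1)\,\mathbf E_\nu[w+h].$$

*Proof.* Apply Lemma 1 with $k=\lceil\kappa d\rceil$ and $\psi=\sqrt f\,\varphi(x,w)$, and divide by $cd$:

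$$\mathbf E_\nu[\varphi^2h]\ge\frac kc\,\mathbf E_\nu[\varphi^2w]-\frac1{c-1}\,\mathbf E_\nu\Big[w\,\big|\tfrac12\varphi\nabla g+\nabla\varphi\big|^2\Big].$$

Gradients are taken in $X$. The last square is at most $(1+d^{-1/2})\varphi^2dw/4+(1+d^{1/2})|\nabla\varphi|^2$. Since $w$ is bounded on the support of $\varphi$, (3) gives $w|\nabla\varphi|^2=O(w+h)$, and also $\varphi^2w^2=O(w)$. Finally, $c/d\to\kappa(1+\kappa)$. ∎

Define $\beta(w)=1/\sigma$, where $w=(\sigma-1)^2/\sigma$ and $\sigma\ge1$. This is the inverse of $u\mapsto1/u-2+u$ on $(0,1]$, so it is convex and decreases from $1$ to $0$.

The fraction in Lemma 2 equals $\beta(w)$ at $\kappa=(\sigma-1)/2$. For $w=0$, it tends to $\beta(0)$ as $\kappa\to0$. Direct differentiation also gives

$$\Lambda'=2(1+\beta(\Lambda)),\qquad\Lambda(0)=0. \tag{4}$$

### A.2 Integration Along the Semigroup

We may assume $z>0$. Fix $0<\varepsilon<z/2$.

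**An auxiliary function.** Choose a smooth, convex, nonincreasing function $\tilde\beta$ with $0\le\tilde\beta<\beta$ that vanishes on some $[M,\infty)$. It can be taken arbitrarily close to $\beta$ uniformly, by mollifying $(\beta(w+\eta)-\eta)_+$ for small $\eta>0$. Let $\Phi_r(w)$ be the solution at time $r$ of $y'=2(1+\tilde\beta(y))$ with $y(0)=w$.

Choose a smooth $m:\mathbb R\to[0,z]$ with $-1\le m'\le0$ and $m(0)\ge z-2\varepsilon$. We take it to be constant for $x\le-1$ and zero for $x\ge z-\varepsilon$. Put

$$\Psi(x,w)=\Phi_{m(x)}(w).$$

Then

$$\Psi_w=\frac{1+\tilde\beta(\Psi)}{1+\tilde\beta(w)}\in[\tfrac12,1],\qquad\Psi_x\ge-2(1+\tilde\beta(w))\Psi_w,\qquad\Psi_{ww}\ge0. \tag{5}$$

The last inequality holds because $\Phi_{ww}$ starts at zero and satisfies $\partial_r\Phi_{ww}=2\tilde\beta'(\Phi)\Phi_{ww}+2\tilde\beta''(\Phi)\Phi_w^2$.

We also have $\Psi\le w+4m(x)$ everywhere, and $\Psi=w+2m(x)$ for $w\ge M$. In particular, all derivatives of $\Psi$ are bounded, and $\Psi_{xw}=0$ for $w\ge M$.

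Since $\tilde\beta<\beta$, compactness gives finitely many numbers $\kappa_j>0$ and smooth compactly supported functions $\chi_j(w)$ with two properties:

- $\sum\chi_j^2\le1$, with equality on $[0,M]$.
- On the support of $\chi_j$, the fraction in Lemma 2 for $\kappa_j$ is at least $\tilde\beta(w)$.

Apply Lemma 2 to each $\varphi=\sqrt{\Psi_w}\,\chi_j$ and sum. For every regular invariant density, this gives

$$\mathbf E_\nu\big[\Psi_w\,(h-\tilde\beta(w)w)\big]\ge-o(1)\,\mathbf E_\nu[w+h]. \tag{6}$$

**The flow.** The density $f_t=T_tf$ is again regular and invariant. Define $g,x,w,h$ from $f_t$, and write $\mathbf E_t$ for expectation under $f_t\gamma$. Put

$$\mathcal D=L+2\nabla g\cdot\nabla-\partial_t.$$

For $\Theta=w$ or $\Theta=\Psi(x,w)$, integration by parts, justified by regularity, gives

$$\tfrac{d}{dt}\mathbf E_t\Theta=-\mathbf E_t\mathcal D\Theta.$$

From $\partial_tg=Lg+|\nabla g|^2$ and $\nabla L=L\nabla-\nabla$, we get $\mathcal Dx=w$ and $\mathcal Dw=2(w+h)$. As $t\to\infty$, we have $f_t\to1$ and $w\to0$, pointwise and boundedly. Therefore

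$$\int_0^\infty\mathbf E_t[w+h]\,dt=\tfrac12\mathbf E_0w. \tag{7}$$

By the chain rule, (3) and (5),

$$\begin{aligned}\mathcal D\Psi&=\Psi_xw+2\Psi_w(w+h)+\Psi_{xx}|\nabla x|^2+2\Psi_{xw}\nabla x\cdot\nabla w+\Psi_{ww}|\nabla w|^2\\&\ge2\Psi_w\,(h-\tilde\beta(w)w)-O(d^{-1/2})(w+h).\end{aligned}$$

Take expectations and integrate in $t$, using (6) and (7). This yields $\mathbf E_0\Psi-\Psi(0,0)\ge-o(1)\mathbf E_0w$, and hence

$$(1+o(1))\,\mathbf E_0w\ge\Phi_{z-2\varepsilon}(0)-4z\,\nu\{x<z-\varepsilon\}.$$

Let $d\to\infty$, and then let $\varepsilon\to0$ and $\tilde\beta\to\beta$. By (4) and separation of variables, the right side tends to $\Lambda(z)$. ∎

## B Proof of Theorem 1

It suffices to prove the bound for each fixed admissible pair $a,b>0$ in (1). Let $T=-\frac12\ln s$ and $\theta=e^{-dI(\sigma_2)}$. We compare

$$f_t=T_t(\mathbf 1_B+\theta)\ \text{ on }\mathbb R^{n\times d}\qquad\text{with}\qquad\psi_t=T_t\,e^{b(|y|^2-d\sigma_2)}\ \text{ on }\mathbb R^d.$$

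The first function is regular and invariant for $t>0$. The second is a multiple of $e^{b_t|y|^2}$, where

$$b_t=\frac{be^{-2t}}{1-2b(1-e^{-2t})}\in(0,\tfrac12).$$

On the region $0\le t\le T$, $1\le q<1/(2b_t)$, put

$$U(t,q)=\ln\|f_t\|_q,\qquad V(t,q)=\ln\|\psi_t\|_q.$$

We claim that $U\le V+o(d)$ throughout this region.

**Initial values.** For all $u<\frac12$ and $\sigma>0$,

$$\mathbf E\,e^{u(|y|^2-d\sigma)}=e^{-ud\sigma}(1-2u)^{-d/2}\ge e^{-dI(\sigma)}. \tag{8}$$

Since $\|f_0\|_q\le2\theta^{1/q}$, this gives $U(0,q)\le V(0,q)+\ln2$.

**Derivatives.** For $t>0$, let $F=f_t^q/\mathbf Ef_t^q$ and $\nu=F\gamma$. Differentiation gives

$$q^2U_q=\mathbf E_\nu\ln F,\qquad q^2(qU)_{qq}=\operatorname{Var}_\nu\ln F,\qquad U_t=-\frac{q-1}{q^2}\,\mathbf E_\nu|\nabla\ln F|^2.$$

For $\psi_t$, the corresponding measure is $\mathcal N(0,\sigma\,\mathrm{Id}_d)$ with $\sigma=1/(1-2qb_t)$. Thus

$$q^2V_q=dI(\sigma),\qquad q^2(qV)_{qq}=\tfrac d2(\sigma-1)^2,\qquad V_t=-\frac{q-1}{q^2}\,d\,\Lambda(I(\sigma)).$$

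**Maximum principle.** Fix $\varepsilon>0$. We have $U\le\ln2$, while $V\to\infty$ at the boundary $2qb_t=1$. Hence $U-V-\varepsilon td$ attains its maximum on the region.

Suppose that the maximum occurs at some $t>0$, along a sequence of instances with $d\to\infty$. At that point $U_t-V_t\ge\varepsilon d$. This rules out $q=1$, where both derivatives vanish. So $U_q=V_q$ and $U_{qq}\le V_{qq}$, which imply

$$\mathbf E_\nu\ln F=dI(\sigma),\qquad\operatorname{Var}_\nu\ln F\le\tfrac d2(\sigma-1)^2.$$

The exponent $q$ is bounded, and $\ln F\le q\ln(2/\theta)=O(d)$. Therefore $\sigma$ is bounded, and we may pass to a subsequence on which $\sigma\to\sigma_*$. By Chebyshev's inequality, Theorem 2 applies with $z=I(\sigma_*)$. It gives $U_t-V_t\le o(d)$, a contradiction.

For all large $d$, the maximum is therefore at $t=0$, and $U\le V+\varepsilon Td+\ln2$. This proves the claim.

**Conclusion.** The condition $\Delta_s(a,b)>0$ is equivalent to $a+b_T<\frac12$. Take $q=1+a/b_T$ and its conjugate exponent $q'$, so that $qb_T=q'a=a+b_T$. Hölder's inequality, (8) and the claim give

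$$\Pr[X\in A,Y\in B]\le\|\mathbf 1_A\|_{q'}\|f_T\|_q\le e^{o(d)}\,\big\|e^{a(|y|^2-d\sigma_1)}\big\|_{q'}\|\psi_T\|_q.$$

The last two functions attain equality in Hölder's inequality. The product of their norms is therefore

$$\mathbf E\big[e^{a(|y|^2-d\sigma_1)}\psi_T\big]=e^{-d(a\sigma_1+b\sigma_2)}\Delta_s(a,b)^{-d/2}.\qquad∎$$

## C Proof of Theorem 3

### C.1 Preliminaries

By (1), $J_s$ is convex, nondecreasing and $\frac12$-Lipschitz in each argument. It is nonincreasing in $s$, and $J_{s'}\to J_s$ locally uniformly as $s'\downarrow s$. Also, $J_0=I(\sigma_1)+I(\sigma_2)$.

We use one standard bound on random matrices [15, Corollary 5.35]. With probability at least $1-2e^{-u^2/2}$, every singular value of a standard Gaussian $n\times2d$ matrix lies within $\sqrt{2d}+u$ of $\sqrt n$. Suppose that $n/d\to\infty$, and fix $\eta>0$ and $s\in[0,1)$. It follows that, for the spans of an $s$-pair,

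$$\Pr[\text{some squared principal cosine differs from }s\text{ by more than }\eta]\le e^{-\Omega(n)}. \tag{9}$$

Put $\phi_t(\sigma)=I(\sigma)-I(1+t(\sigma-1))$ for $t\in[0,1]$. Differentiation shows that $\phi_t$ is convex on $(0,\infty)$, with minimum $0$ at $\sigma=1$. Below, a bar denotes an average over $j$.

**Lemma 3** *Let $e_{1j},e_{2j}\in\mathbb R^2$ be finitely many pairs of unit vectors, and suppose that the numbers $c_j=\langle e_{1j},e_{2j}\rangle^2$ satisfy $\bar c\ge s$. Then there are symmetric $2\times2$ matrices $\Gamma_j$ such that, for $r=1,2$ and $t\in[0,1]$,*

$$\overline{e_{rj}^\top\Gamma_je_{rj}}\ge\sigma_r,\qquad H(t):=\overline{\operatorname{tr}I\big(\mathrm{Id}+t(\Gamma_j-\mathrm{Id})\big)}\le J_s(\sigma_1,\sigma_2)-\phi_t(\sigma_r).$$

*Their eigenvalues lie in $[1/C,C]$, where $C$ depends only on $\sigma_1,\sigma_2$.*

*Proof.* Let $(a,b)$ attain $J_{\bar c}(\sigma_1,\sigma_2)$. Put $R=1/\Delta_{\bar c}(a,b)$ and $\mu=R(1-a-b)$. The first-order conditions are

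$$R(1-2b+2b\bar c)\ge\sigma_1,\qquad R(1-2a+2a\bar c)\ge\sigma_2, \tag{10}$$

with equality when $a>0$ and when $b>0$, respectively. They give $a\sigma_1+b\sigma_2=\mu-1$, so $J_{\bar c}=\mu-1-\frac12\ln R$.

With $\omega(c)=(a-b)^2+4abc$, we have $\mu^2=R+R^2\omega(\bar c)$. In particular, $1\le R\le\mu^2$ and $\mu\le1+\sigma_1+\sigma_2$.

The traceless matrix $E_j=a(2e_{1j}e_{1j}^\top-\mathrm{Id})+b(2e_{2j}e_{2j}^\top-\mathrm{Id})$ satisfies $E_j^2=\omega(c_j)\mathrm{Id}$. Set

$$\Gamma_j=\mu_j\mathrm{Id}+RE_j,\qquad\mu_j=\sqrt{R+R^2\omega(c_j)}+\eta,$$

where $\eta$ is chosen so that $\overline{\mu_j}=\mu$. Concavity of the square root gives $\eta\ge0$. Hence $\det\Gamma_j\ge R\ge1$, and the eigenvalue bounds follow.

The numbers $e_{rj}^\top E_je_{rj}$ are affine in $c_j$, so the two averages in the statement equal the left sides of (10). Moreover,

$$H(1)\le\mu-1-\tfrac12\ln R=J_{\bar c}\le J_s.$$

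Finally, $\phi_t$ is nonnegative, convex, and nondecreasing on $[1,\infty)$. Therefore

$$H(1)-H(t)=\overline{\operatorname{tr}\phi_t(\Gamma_j)}\ge\overline{e_{rj}^\top\phi_t(\Gamma_j)e_{rj}}\ge\phi_t(\sigma_r).\qquad∎$$

**Lemma 4** *For any $\sigma_1,\sigma_2\ge1$, write $J=J_s(\sigma_1,\sigma_2)$ and $I_r=I(\sigma_r)$. Then some $\tau\ge1$ satisfies*

$$\rho_q(\tau)\le\lambda(J-I_1)+(1-\lambda I_2)_+,\qquad\rho_u(\tau)\le\lambda(J-I_2).$$

*Proof.* Suppose first that $\sigma_2\le\sigma$. Almost everywhere, $\partial J/\partial\sigma_2$ equals the maximizing $b$. If $b>0$, then (10) with $\bar c=s$ gives $\sigma_2\ge1/(1-2b)$, which means $b\le I'(\sigma_2)$. So $J-I_2$ is nonincreasing in $\sigma_2$, and $\tau=\sigma_1$ works.

If $\sigma_2>\sigma$, choose $t$ with $\sigma_2(t)=\sigma$ and put $\tau=\sigma_1(t)$. Apply Lemma 3 to a single pair with $c_1=s$. Then $H(t)$ is the relative entropy, with respect to $\mathcal N(0,\mathrm{Id}_2)$, of a Gaussian whose variances along the two vectors are at least $\tau$ and $\sigma$. The Gibbs variational inequality gives

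$$J_s(\tau,\sigma)\le H(t)\le J-\phi_t(\sigma_r),\qquad r=1,2.$$

These are the two required bounds. ∎

### C.2 The Lower Bound

Suppose that $(r_q,r_u)$ dominates no point of the curve. By Lemma 4,

$$G=\max\big\{\lambda(J-I_1)-r_q,\ \ \lambda(J-I_1-I_2)+1-r_q,\ \ \lambda(J-I_2)-r_u\big\}$$

is positive for all $\sigma_1,\sigma_2\ge1$.

We claim that there are $s'>s$ and $\delta>0$ such that, for large $N$, an $s'$-pair satisfies

$$\Pr[X\in A,Y\in B]\le N^{-\delta}\Big(\gamma(A)N^{-r_q}+\gamma(A)\gamma(B)N^{1-r_q}+\gamma(B)N^{-r_u}\Big) \tag{11}$$

for all invariant $A,B$. We restrict to $s'\le(1+s)/2$ and $\delta\le1$, and may assume that both measures are positive. Write $\gamma(A)=e^{-dI_1}$ and $\gamma(B)=e^{-dI_2}$.

Ordinary hypercontractivity [10] bounds the left side of (11) by

$$(\gamma(A)\gamma(B))^{1/(1+\sqrt{s'})}\le\max\{\gamma(A),\gamma(B)\}\exp\Big(-d\,\frac{1-\sqrt{s'}}{1+\sqrt{s'}}\max\{I_1,I_2\}\Big).$$

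This proves (11) when $\max\{I_1,I_2\}$ exceeds a large constant, which can be chosen independently of $s'$.

On the remaining compact range, $G\ge3\delta$ for some $\delta>0$. We still have $G\ge2\delta$ after replacing $s$ by a sufficiently close $s'>s$. Theorem 1 holds uniformly on this range, by rounding $\sigma_1,\sigma_2$ down to a finite grid. Whichever term attains $G$ gives the corresponding term of (11), and the claim follows.

Now pull any filter scheme back to invariant sets. By (9), the spans of an $s'$-pair have similarity at least $s$ with probability $1-o(1)$. They therefore meet in some list with probability at least $1/3$. Summing (11) over the lists and averaging over the scheme gives

$$\tfrac13\le N^{-\delta}\big((t_q+Nt_c)N^{-r_q}+t_uN^{-r_u}\big).$$

Thus $(r_q,r_u)$ is not achievable.

### C.3 The Upper Bound

Take $(\sigma_1,\sigma_2)=(\tau,\sigma)$ and $J=J_s(\tau,\sigma)$. Fix $K$ for now, and put

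$$t_i=i/K,\qquad\ell_i=J-\max_r\phi_{t_i}(\sigma_r).$$

Then $0\le\ell_0\le\dots\le\ell_K=J$, with increments $O(1/K)$.

Use $\lceil e^{d(\ell_0+1/K)}\rceil$ roots, and give each node at depth $i-1$ exactly $\lceil e^{d(\ell_i-\ell_{i-1})}\rceil$ children. The number $M_i$ of nodes at depth $i$ then satisfies

$$e^{d(\ell_i+1/K)}\le M_i\le2^{K+1}e^{d(\ell_i+1/K)}.$$

**Cost of descending.** At depth $i\ge1$, the value $\alpha_{\mathbf v}$ of a fixed subspace is distributed as $t_i\chi^2_d$. By Chernoff's bound, the expected number of nodes entered at that depth is at most

$$M_i\,e^{-dI(\sigma_r(t_i))+o(d)}\le e^{d(J-I(\sigma_r)+1/K)+o(d)},$$

where $r=1$ for a query and $r=2$ for an item. The same bound holds for the roots.

Each entered node has $N^{O(1/K)}$ children, and testing a child costs $O(nd)$. We generate and store only the roots and the children of nodes entered by some item. All other subtrees have empty lists, so the query can skip them.

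**Far items.** Suppose that all squared principal cosines between $\mathrm Q$ and $\mathrm S$ are at most $\eta$. Chernoff's bound shows that both pass the test at a given leaf with probability at most $e^{-dJ_\eta(\tau,\sigma)+o(d)}$.

As $\eta\to0$, we have $J_\eta\to I(\tau)+I(\sigma)$. Hence $N$ such items contribute at most $N^{\rho_q(\tau)+O(1/K)+o(1)}$ scanned entries in expectation. Checking an entry costs $O(nd^2)$, and the search stops at the first near item.

The same estimate bounds $Nt_c$. Indeed, there are only $N^{O(1)}$ leaves, and the exceptional probability in (9), with $s=0$, is $N^{-\omega(1)}$.

**Near pairs.** Let $\operatorname{sim}(\mathrm Q,\mathrm S)\ge s$, with squared principal cosines $c_1,\dots,c_d$. Choose $e_{rj}$ and $\Gamma_j$ as in Lemma 3.

In principal bases, the coordinates of $\mathbf P_{\mathrm Q}^\top\mathbf v$ and $\mathbf P_{\mathrm S}^\top\mathbf v$ along a branch can be written as $\langle e_{1j},W_j(t_i)\rangle$ and $\langle e_{2j},W_j(t_i)\rangle$. Here the $W_j$ are independent planar Brownian motions, and different branches continue independently after they split.

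Tilt the law of one branch by a function of its endpoint, so that the $W_j(1)$ are independent with laws $\mathcal N(0,\Gamma_j)$. Let $\mathcal L_t$ be the likelihood ratio martingale. Under the tilted law, $W_j(t)$ has covariance $t(\mathrm{Id}+t(\Gamma_j-\mathrm{Id}))$. Consequently, $\ln\mathcal L_t$ has mean $dH(t)$ and variance $O(d)$. The two $\alpha$ values have means at least $t\,d\,\sigma_r(t)$ and variances $O(d)$.

Call a leaf *good* if both subspaces reach it and $|\ln\mathcal L_{t_i}-dH(t_i)|\le d^{3/4}$ for all $i$. By Chebyshev's inequality, a leaf is good with tilted probability $1-o(1)$. Under the original law, the number $Z$ of good leaves therefore satisfies

$$\mathbf EZ\ge\tfrac12M_K\,e^{-dH(1)-d^{3/4}}.$$

Condition on the branch of one good leaf. At most $M_K/M_i$ leaves have their last common ancestor with it at depth $i$. By Markov's inequality for $\mathcal L_1/\mathcal L_{t_i}$, each of them is good with probability at most $e^{-d(H(1)-H(t_i))+2d^{3/4}}$. Leaves under different roots are independent. Hence

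$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\le1+2\sum_{i=0}^K\frac{e^{dH(t_i)+3d^{3/4}}}{M_i}=1+o(1),$$

because $H(t_i)\le\ell_i$ by Lemma 3. So the pair meets in a leaf with probability $1-o(1)$, uniformly over near pairs.

Finally, let $K\to\infty$ sufficiently slowly. This proves achievability in part 1, together with all of part 2. ∎
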